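# A Short Convergence Proof for the Double-Loop Algorithm on the Bethe and Kikuchi Free Energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuille [16] introduced a double-loop algorithm for the Bethe and Kikuchi free energies and stated that it always converges to a minimum. In this paper we analyze both loops, for both free energies, with one identity for the Kullback-Leibler divergence. We need no dual energy, no general convergence theorem for algorithms and no gradient inequality. We prove that the inner loop converges in any order that keeps visiting every constraint, that the outer loop lowers the free energy, and that the whole sequence of beliefs converges to a stationary point. The word "minimum" in the original statement is false as it stands, as a four-node example shows. We recover it for almost all potentials and starting points whenever the limit is positive, which is always so for the Bethe free energy.

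## 1 Introduction

Fixed points of belief propagation correspond to stationary points of the Bethe free energy, and there is a similar correspondence for the Kikuchi free energy [15]. Since belief propagation may fail to converge, Yuille [16] proposed to lower these free energies directly. His outer loop linearizes a concave part of the free energy, and his inner loop enforces the constraints one at a time.

The main result of [16] (Theorems 6, 7 and 9 there, with the Corollary to Theorem 9) is that the inner loop converges to the unique solution of the constraints and that the outer loop descends to a minimum. The argument shows that each loop improves an objective, which does not by itself give convergence. Later work shortened the descent argument [9] and studied limit points [13], but Khoo, Tang and Toh [10] still list convergence of the beliefs as unresolved.

This paper proves the following for both free energies. As in [16], the energies are finite and each inner loop is run to its limit.

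- **(a)** The inner loop converges to the unique solution, from any initial coefficients, provided each constraint is selected infinitely often.
- **(b)** From feasible beliefs which are not stationary, the outer loop strictly lowers the free energy.
- **(c)** From every positive start, the beliefs converge to a stationary point. For Bethe this point is positive. For Kikuchi it may have zero entries, and it is then stationary on its face of the constraint set.
- **(d)** For almost all energies and almost all starts, a positive limit is a strict local minimum.

The only algebra needed for (a), (b) and the convergence in (c) is the three-point identity (7). For (c) we also quote two general facts about functions defined by formulas, and for (d) we use Sard's theorem. No result of [16] is used.

Section (2) describes the algorithm and shows why the original wording must be qualified. Section (3) contains the proof. Sections (4) and (5) apply it to the Bethe and Kikuchi free energies. Section (6) proves (d), and Section (7) compares the argument with earlier work.

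## 2 The Bethe Free Energy and the Double-Loop Algorithm

We first recall the algorithm, and then give two limits on what can be proved about it.

### 2.1 The Algorithm

Take a finite graph without isolated nodes. Node $i$ has $n_i$ neighbours and finitely many states $x_i$. Let $\psi_i(x_i)$ and $\psi_{ij}(x_i,x_j)$ be positive potentials, and put $\phi_{ij}=\psi_{ij}\psi_i\psi_j$. The Bethe free energy is

$$F_\beta(b)=\sum_{\text{edges } ij}\ \sum_{x_i,x_j} b_{ij}\log\frac{b_{ij}}{\phi_{ij}}-\sum_i (n_i-1)\sum_{x_i} b_i\log\frac{b_i}{\psi_i}. \tag{1}$$

The beliefs are nonnegative and satisfy

$$\sum_{x_i,x_j}b_{ij}=1,\qquad \sum_{x_i}b_{ij}=b_j(x_j),\qquad \sum_{x_j}b_{ij}=b_i(x_i). \tag{2}$$

These constraints have coefficients $\gamma_{ij}$, $\lambda_{ij}(x_j)$ and $\lambda_{ji}(x_i)$ respectively. The outer loop sets

$$b_{ij}^{t+1}=\phi_{ij}\,e^{-1-\gamma_{ij}-\lambda_{ij}(x_j)-\lambda_{ji}(x_i)},\qquad b_i^{t+1}=\psi_i^{\,1-n_i}(b_i^t)^{n_i}\,e^{\,n_i-1+\sum_j\lambda_{ji}(x_i)}. \tag{3}$$

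The inner loop finds the coefficients. Each of its steps selects one constraint and changes that constraint's coefficient so that it holds exactly.

### 2.2 What Can Be Guaranteed

*The coefficients are not unique.* If $i$ has neighbours $j$ and $k$, we may add a constant to $\lambda_{ji}$ and $\gamma_{ik}$ and subtract it from $\lambda_{ki}$ and $\gamma_{ij}$ without changing (3). So convergence to "the unique solution" must be understood modulo changes that leave all beliefs fixed.

*The limit need not be a local minimum.* Take the complete graph on four nodes with states $\pm$. Let $\psi_i=1$, and let $\psi_{ij}$ be $4$ if $x_i=x_j$ and $1$ otherwise. Start from uniform beliefs. The feasible point $b_i=1/2$, $b_{ij}=\psi_{ij}/10$ has the form (3) with constant $\lambda$'s. By Theorem 1 below, the algorithm reaches this point in one outer step and stays there.

Now move in the feasible direction $v_i(\pm)=\pm1$, $v_{ij}(+,+)=1$, $v_{ij}(-,-)=-1$, with the other entries zero. The second derivative of $F_\beta$ is

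$$6\cdot\frac{2}{0.4}-4\cdot2\cdot\frac{2}{0.5}=-2<0.$$

So no proof can give a minimum from every start.

## 3 Divergences and Convergence

This section proves convergence in a notation that covers both free energies. Products, quotients, roots and logarithms of vectors are taken entrywise, and $|\cdot|$ is the Euclidean norm. Let

$$F(b)=\sum_{k=1}^n\big(\xi_kb_k+c_kb_k\log b_k\big),\qquad w_k:=1-c_k\ge0. \tag{4}$$

The constraints are finitely many hyperplanes $A_\mu$ with normals $a_\mu$. Each says that a sum of entries equals $1$, or that a sum of entries equals another entry. Let $P$ be the set of nonnegative solutions and $P_+$ the set of positive ones. We assume that $P\subset[0,1]^n$ and that $P_+$ is nonempty.

Let $V=\{v: a_\mu\cdot v=0\text{ for all }\mu\}$. A point $b\in P$ is *stationary* if the derivative of $F$ at $b$ vanishes along every $v\in V$ that is zero wherever $b$ is zero. On $P_+$ this is the usual Lagrange condition.

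Given $b>0$, the inner loop works with the vectors

$$z=q(b)\,e^{-\sum_\mu\alpha_\mu a_\mu},\qquad q(b):=e^{-\xi-c}\,b^{\,w}. \tag{5}$$

A step changes one $\alpha_\mu$ so as to put $z$ on $A_\mu$. For the first kind of constraint it divides the summands by their sum $S$. For the second kind, $S=z_k$, it multiplies the summands by $\sqrt{z_k/S}$ and divides $z_k$ by the same factor. These are the updates (37) and (59) of [16].

For $p\ge0$ and $q>0$ let

$$D(p\|q)=\sum_k\Big(p_k\log\frac{p_k}{q_k}-p_k+q_k\Big),$$

and let $D_w$ be the same sum with weights $w_k$. Taylor's theorem and $\log x\le x-1$ give, term by term,

$$\sum_k\frac{(p_k-q_k)^2}{2\max(p_k,q_k)}\le D(p\|q)\le\sum_k\frac{(p_k-q_k)^2}{q_k}. \tag{6}$$

For $p>0$ and $C>0$, the set $\{z>0:D(p\|z)\le C\}$ is a compact neighbourhood of $p$, and it shrinks to $p$ as $C\to0$.

Expanding the definition gives $D(p\|q)-D(p\|z)-D(z\|q)=(p-z)\cdot\log(z/q)$. Hence

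$$D(p\|q)=D(p\|z)+D(z\|q)\qquad\text{whenever }(p-z)\cdot\log(z/q)=0. \tag{7}$$

We apply (7) first to one step of the inner loop.

**Theorem 1.** *Let $b>0$. Exactly one vector of the form (5) lies in $P$; call it $Tb$. If each constraint is selected infinitely often, the inner loop converges to $Tb$ from any initial coefficients. The coefficients converge modulo changes that leave (5) fixed.*

Proof. If the step $z^\tau\mapsto z^{\tau+1}$ uses $A_\mu$, then $\log(z^{\tau+1}/z^\tau)$ is a multiple of $a_\mu$. So (7) gives

$$D(p\|z^\tau)=D(p\|z^{\tau+1})+D(z^{\tau+1}\|z^\tau)\qquad\text{for all }p\ge0\text{ on }A_\mu. \tag{8}$$

Taking $p\in P_+$ shows that the $z^\tau$ stay in a compact set of positive vectors and that $\sum_\tau D(z^{\tau+1}\|z^\tau)<\infty$. By (6), the step lengths tend to zero.

Let $z$ be a limit point. For small $\varepsilon$, the set $U=\{y>0:D(z\|y)\le\varepsilon\}$ is at positive distance from every $A_\mu$ that misses $z$. A late step starting in $U$ is too short to reach such a hyperplane. It therefore uses a hyperplane through $z$, and by (8) with $p=z$ it ends in $U$. So the sequence is eventually trapped in $U$. As $\varepsilon$ is arbitrary, $z^\tau\to z$.

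Every $A_\mu$ is visited infinitely often, so $z\in P_+$. Also $\sum_\mu\alpha_\mu a_\mu=\log(q(b)/z^\tau)$ converges within the span of the $a_\mu$, so $z$ has the form (5). If $z'\in P$ has this form too, then $(z-z')\cdot\log(z/z')=0$, which forces $z'=z$. ∎

The outer loop is $b^{t+1}=Tb^t$. Since $b^1\in P_+$ for any positive start, we may assume $b^0\in P_+$. We now apply (7) to a whole run of the inner loop.

**Theorem 2.** *For $b\in P_+$ and $p\in P$,*

$$F(Tb)+D(p\|Tb)\le F(p)+D_w(p\|b). \tag{9}$$

*In particular,*

$$F(b)-F(Tb)\ge\tfrac12|b-Tb|^2. \tag{10}$$

*Moreover, $Tb=b$ exactly when $b$ is stationary, and every limit point of $(b^t)$ is stationary.*

Proof. By (4) and (5),

$$D(p\|q(b))=F(p)+D_w(p\|b)+\text{a term independent of }p.$$

Since $\log(Tb/q(b))$ is orthogonal to $V$, identity (7) with $z=Tb$ reads

$$F(p)+D_w(p\|b)=D(p\|Tb)+F(Tb)+D_w(Tb\|b).$$

This gives (9). Taking $p=b$ and using (6) gives (10). Next, $\nabla F(b)=\log(b/q(b))$, so $b$ is stationary exactly when it has the form (5), that is, when $Tb=b$.

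Let $b^*$ be a limit point. By (10) and (9), $F(b^*)\le F(b^{t+1})\le F(p)+D_w(p\|b^t)$. Put $p=b^*+\varepsilon v$, where $v\in V$ vanishes wherever $b^*$ does, and pass to the limit along a subsequence tending to $b^*$. By (6) we get $F(b^*)\le F(b^*+\varepsilon v)+O(\varepsilon^2)$ for small $\varepsilon$ of either sign. So $b^*$ is stationary. ∎

By (10) the outer steps tend to zero, so the limit points form a connected set. If the stationary points are isolated, this already proves convergence.

To remove that assumption we use two standard facts. Call a set or function *definable* if it can be described by a finite formula using real constants, $+$, $\times$, $<$, $\exp$, logical connectives and quantifiers over the reals. Logarithms, infima and derivatives preserve definability. Wilkie [14] proved that a definable subset of $\mathbb R$ is a finite union of points and intervals. This has the following consequences [7, Chapters 3, 6 and 7].

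- *Choice.* From a definable family of nonempty sets $X_s\subset\mathbb R^n$ one can select a point of $X_s$ as a definable function of $s$.
- *Monotonicity.* A definable real function on $(0,s_0)$ is $C^1$ and monotone on some interval $(0,\varepsilon]$.

The idea is to pick, at each level of $F$, a point where the algorithm makes nearly the least progress. These points form a curve of finite length, and (9) lets us compare the algorithm with a short slide down this curve.

**Theorem 3.** *For every start, $\sum_t|b^{t+1}-b^t|<\infty$. Hence $b^t$ converges to a stationary point.*

Proof. Subtract a constant from $F$ so that $s_t:=F(b^t)$ decreases to $0$. If some $s_t=0$, the sequence is constant from then on by (10). Otherwise define, for $0<s<s_0$,

$$\delta(s)=\inf\{F(b)-F(Tb):\ b\in P_+,\ F(b)=s\}.$$

These level sets are nonempty because $P_+$ is connected. The map $T$ is definable by its description in Theorem 1. So we can choose a definable curve $b(s)\in P_+$ with

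$$F(b(s))=s,\qquad F(b(s))-F(Tb(s))\le\delta(s)+s^2.$$

Put $y(s)=\sqrt{b(s)}$. On some $(0,\varepsilon]$, each $y_k$ is $C^1$ and monotone, and $|y'|$ is monotone. The $y_k$ are bounded, so $|y'|$ is integrable. Thus $g(s)=\max(|y'(s)|,|y'(\varepsilon)|)$ is a nonincreasing integrable bound for $|y'|$. Each $y_k$ is nondecreasing or has a positive limit at $0$. After shrinking $\varepsilon$, we therefore have $y_k(s')\le2y_k(s)$ for $s'\le s\le\varepsilon$. For $0<\theta\le s/2$, the upper bound in (6) now gives

$$D\big(b(s-\theta)\,\|\,b(s)\big)\le9\,|y(s-\theta)-y(s)|^2\le9\,\theta^2g(s/2)^2.$$

Apply (9) with $b=b(s)$ and $p=b(s-\theta)$. With $W=\max_k w_k$, we get

$$\delta(s)+s^2\ge\theta-9W\theta^2g(s/2)^2.$$

The function $h(s)=\sqrt{18W}\,g(s/2)+\sqrt{2/s}$ is nonincreasing and integrable. Take $\theta=h(s)^{-2}\le s/2$, so that the right side is at least $\theta/2$. Since $s\,h(s)\le\int_0^sh\to0$, we have $s^2\le\theta/4$ for small $s$. Hence $\delta(s)\ge1/(4h(s)^2)$ for small $s$.

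For large $t$, then, $s_t-s_{t+1}\ge1/(4h(s_t)^2)$, and (10) gives

$$|b^{t+1}-b^t|\le\sqrt{2(s_t-s_{t+1})}\le3\,h(s_t)(s_t-s_{t+1})\le3\int_{s_{t+1}}^{s_t}h.$$

The sum over $t$ is finite. The limit is stationary by Theorem 2. ∎

## 4 Convergence for the Bethe Free Energy

We now apply Section (3) to (1). The only new point is that the beliefs stay away from zero.

**Theorem 4.** *Statements (a), (b) and (c) hold for the Bethe free energy.*

Proof. Take $c=1$, $\xi=-\log\phi_{ij}$ on the edge entries, and $c=1-n_i$, $\xi=(n_i-1)\log\psi_i$ on the node entries. Then (4) is (1) and (5) is (3). The uniform beliefs lie in $P_+$, so Theorems 1, 2 and 3 apply.

For positivity, sum the first equation of (3) over $x_j$:

$$b_i^{t+1}\propto e^{-\lambda_{ji}}m_{ji},\qquad m_{ji}(x_i):=\sum_{x_j}\phi_{ij}(x_i,x_j)e^{-\lambda_{ij}(x_j)}. \tag{11}$$

Multiplying these $n_i$ relations by the second equation of (3) gives

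$$(b_i^{t+1})^{n_i+1}\propto(b_i^t)^{n_i}\,\psi_i^{\,1-n_i}\prod_jm_{ji}.$$

For a positive function $f$ let $\omega(f)=\log(\max f/\min f)$. Whatever the coefficients are, $\omega(m_{ji})\le\omega(\phi_{ij})$. So

$$(n_i+1)\,\omega(b_i^{t+1})\le n_i\,\omega(b_i^t)+K$$

for a constant $K$, and hence $\omega(b_i^t)\le\max(\omega(b_i^0),K)$. By (11) each $\omega(e^{-\lambda_{ji}})$ is bounded in $t$, and by (3) so is each $\omega(b_{ij}^t)$. Probability vectors with bounded $\omega$ are bounded away from zero. ∎

## 5 The Kikuchi Approximation

The Kikuchi case needs only a change of notation. Let $R$ be a finite family of regions with energies $E_r(x_r)$ and over-counting numbers $c_r=1-\sum_{s\supsetneq r}c_s$. The free energy is

$$F_K(b)=\sum_{r\in R}c_r\sum_{x_r}b_r(x_r)\big(E_r(x_r)+\log b_r(x_r)\big).$$

Each $b_r$ must sum to $1$ and must have marginal $b_s$ on every direct sub-region $s$ of $r$. Let $d=\max_rc_r\ge1$ and $\hat c_r=c_r/d$. The outer loop of [16] is

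$$b_r^{t+1}=e^{-\hat c_r(E_r+1)}(b_r^t)^{1-\hat c_r}\exp\Big(-\gamma_r-\sum_s\lambda_{r,s}(x_s)+\sum_u\lambda_{u,r}(x_r)\Big), \tag{12}$$

where $s$ runs over the direct sub-regions of $r$ and $u$ over its direct super-regions.

**Theorem 5.** *Statements (a), (b) and (c) hold for the Kikuchi free energy, with no restriction on the over-counting numbers.*

Proof. Take $c=\hat c_r\le1$ and $\xi=\hat c_rE_r$ on the entries of region $r$. Then (4) is $F_K/d$ and (5) is (12). The uniform beliefs lie in $P_+$, so Theorems 1, 2 and 3 apply. ∎

Here the limit can have zero entries. Take five binary nodes with zero energies, and use all triples, pairs and single nodes, so that $c_r=1,-2,3$ respectively. (Such regions are known to give a badly behaved entropy [15].) By uniqueness, $T$ preserves the beliefs that are invariant under permuting the nodes and flipping all states. These form a segment, parametrized by the probability $\eta$ that a pair disagrees.

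A triple is nonconstant with probability $3\eta/2$, so on this segment $F_K$ is $(15-20)\,\eta\log\eta$ plus a function smooth at $0$. Thus $dF_K/d\eta>0$ for small $\eta>0$. At any nonstationary $b$ we have $\nabla F(b)\cdot(Tb-b)=-(Tb-b)\cdot\log(Tb/b)<0$. So from a small initial value, $\eta$ decreases at every step. The limit is stationary and therefore has $\eta=0$.

## 6 Minima and Saddle Points

This section shows that the behaviour in the example of Section (2.2) is exceptional. The parameters are the energies of the largest regions, regarded as arbitrary real tables. For Bethe they are the tables $\log\psi_{ij}$.

**Theorem 6.** *For almost every choice of these parameters, and then for almost every $b^0\in P_+$, the limit of the algorithm is a strict local minimum if it is positive. For the Bethe free energy the positivity condition always holds.*

Proof. A point of $P_+$ is stationary when $c(1+\log b)$ and $-\xi$ agree as linear functionals on $V$. The derivative of $b\mapsto c(1+\log b)|_V$ is the Hessian of $F$ on $V$. Sard's theorem says that the critical values of a smooth map form a null set. So for almost every $\xi|_V$, all positive stationary points have nonsingular Hessian. They are then isolated, and hence countable.

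A vector in $V$ is determined by its entries on the largest regions, so the affine map from the parameters to $\xi|_V$ is onto. The same conclusion therefore holds for almost all parameters. It remains to show that a positive stationary point $p$ attracts only a null set if its Hessian form $Q$ is nonsingular and $Q(e)<0$ for some $e\in V$.

Apply the implicit function theorem to the condition $\log(Tb/q(b))\perp V$. It shows that $T$ is smooth and that its derivative $v\mapsto v'$ at $b$ satisfies

$$\sum_k\frac{u_kv'_k}{(Tb)_k}=\sum_k\frac{w_ku_kv_k}{b_k}\qquad\text{for all }u\in V. \tag{13}$$

At $b=p$ write this as $G(u,v')=H(u,v)$. Then $Q=G-H$, and expanding gives

$$Q(v)-Q(v')=(G+H)(v-v',v-v').$$

This is positive for $v\ne0$, because $v'=v$ would put $v$ in the kernel of $Q$. The inequality persists for linear maps close to the derivative at $p$. Averaging the derivative along segments, we obtain an open ball $U$ about $p$ in $P_+$ on which

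$$Q(Tb-T\tilde b)\le Q(b-\tilde b).$$

Let $N$ be the Borel set of points of $U$ whose orbits stay in $U$ and tend to $p$. For $b,\tilde b\in N$, iterating the inequality gives $Q(b-\tilde b)\ge0$. So each line parallel to $e$ meets $N$ at most once, and $N$ is null by Fubini's theorem.

Finally we pull $N$ back. Let $\pi$ keep the entries with $w_k>0$. Since $Tb$ depends only on $\pi b$, we have $N=U\cap\pi^{-1}(\pi N)$, so $\pi N$ is null in $\pi P_+$ by Fubini's theorem again. For the same reason $\pi T=\bar T\pi$ for a smooth map $\bar T$ of $\pi P_+$.

If $\pi v'=0$ in (13), then $u=v'$ gives $v'=0$, and then $u=v$ gives $\pi v=0$. Thus $\bar T$ is a local diffeomorphism, and its preimages of null sets are null. Every start attracted to $p$ lies in the null set $\pi^{-1}\big(\bigcup_t\bar T^{-t}(\pi N)\big)$. The last sentence of the theorem follows from Theorem 4. ∎

We do not claim that a Kikuchi limit with zero entries is a local minimum.

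## 7 Discussion

This section compares the proof with earlier ones and records where its ideas come from.

### 7.1 Earlier Proofs

The argument of [16] proves a descent lemma for concave-convex sums, extends it to linear constraints, derives a dual energy, and treats the inner loop as coordinate ascent on that dual. Theorems 1 and 2 replace these stages by two uses of (7). They also prove that the inner loop converges, which does not follow merely from the increase of the dual.

The shortest earlier argument we know is the bound of Heskes, Albers and Kappen [9], of which (9) is a quantitative form. That argument takes the inner minimization as given and establishes descent, but not convergence. Sriperumbudur and Lanckriet [13] treat limit points of the concave-convex procedure by Zangwill's theory. Here this takes only the last paragraph of the proof of Theorem 2.

The standard route to convergence of iterates [1] combines descent, a bound on the gradient in terms of the step, and the Kurdyka-Łojasiewicz gradient inequality. Chen, Fan and So [5] extend it to Bregman methods near the boundary. They assume that the objective is a $C^1$ function plus a locally Lipschitz convex one, which entropy terms violate at zero beliefs. Theorem 3 needs neither the gradient bound nor the gradient inequality. It never differentiates $F$, so the boundary requires no separate treatment. The facts it quotes are the ones from which the gradient inequality is itself derived.

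### 7.2 Sources of the Ideas

The use of (7) for successive projections is due to Bregman [3] and Csiszár [6], and its use for proximal steps to Chen and Teboulle [4]. Convergence of Bregman projections in arbitrary order is known from Bauschke and Borwein [2]. Our trapping argument is of the kind used there and for paracontractions [8].

Selecting a worst point on each level set is Kurdyka's idea [11]. What we add is to use the resulting curve directly as the competitor $p$ in (9).

The bound on $m_{ji}$ in Theorem 4 is the familiar bound on the range of a message. A similar estimate is used in [10] to show that local minima of the Bethe free energy are positive. Theorem 6 follows the plan of Lee *et al* [12], with a standard cone argument in place of the stable manifold theorem.

## 8 Conclusion

One identity governs both loops of Yuille's algorithm. Applied to one inner step, it traps the inner loop near any of its limit points. Applied to a whole inner run, it gives inequality (9), from which descent, stationarity and convergence follow for Bethe and Kikuchi together. The limit can be a saddle point, but for the Bethe free energy it is a strict local minimum for almost all potentials and starts.
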